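\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Deconvolution of repeated measurements without independence:\\ sharp rates under mixing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

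\begin{document}
\maketitle

\begin{abstract}
A real random variable $X$ is measured $p$ times on each of $n$ units, with additive errors of unknown distribution. Instead of requiring the $p$ errors to be independent, we assume that they are strongly mixing at rate $\exp(-\lambda k^\gamma)$. We prove that the frequencies of $X$ which are certain to survive in the data extend to order $p^{(1+\gamma)/2}$ if $\gamma<1$, $p/\sqrt{\log p}$ if $\gamma=1$, and $p$ if $\gamma>1$. From this we obtain the order of the largest identified set for the density of $X$, and the minimax risk over Sobolev balls, up to constants, for all $n$ and $p$. Bounded signals, sub-Gaussian signals and signals with arbitrary tails are covered. The optimal estimator averages the measurements over Cantor-like sets. Under geometric mixing, the matching lower bound rests on a multiscale construction of a noise which erases every frequency above a constant times $p/\sqrt{\log p}$.
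\end{abstract}

\section{Introduction}

Measuring the same quantity several times is the usual way to carry out a deconvolution when the noise distribution is unknown. One observes $n$ independent copies of
\begin{equation}\label{eq:model}
Y^{(j)}=X+\eps^{(j)},\qquad j=1,\dots,p,
\end{equation}
where the signal $X$ is independent of the noise $\eps=(\eps^{(1)},\dots,\eps^{(p)})$, and one looks for the density $f$ of $X$. For independent errors, the theory starts from Kotlarski's lemma \cite{Kot67}; see \cite{LV98}, \cite{DHM08}, \cite{CK15} and \cite{CZ25} for estimation, and \cite{Neu07}, \cite{EW12} for characteristic functions with zeros. Building on \cite{GLL22}, Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL24} showed that for a light-tailed signal, independence of the errors is by itself enough for identifiability. They obtained the rate $(\log\log n/\log n)^{2\beta/\rho}$, where $\beta$ measures the smoothness of $f$ and $\rho$ its tails, and proved it optimal for bounded signals. They also predicted a transition to polynomial rates when $p$ grows with $n$.

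Their work thus leaves one structural assumption on the noise, and it is hard to defend when $p$ is large: successive readings of an instrument, or successive periods of a panel, are serially dependent. Exact identification is known for particular kinds of dependence, such as ARMA errors with independent innovations \cite{AB12}, or Markov models under injectivity conditions \cite{HS12}. For long panels, \cite{OY20} and \cite{JW24} correct the leading terms in the bias of estimators based on individual averages. These two papers let the noise distribution vary between units, and \cite{OY20} allows mixing errors. To our knowledge, the best accuracy attainable in model \eqref{eq:model} under a mixing condition has not been determined, even for $n=\infty$.

This paper determines it. The results are the following.
\begin{itemize}
\item Theorem \ref{thm:range} gives the order $K_p$ of the largest frequency below which no mixing noise can erase the signal. The geometric rate, which is the most common assumption, is the critical case, with $K_p=p/\sqrt{\log p}$.
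\item Theorem \ref{thm:id} measures the resulting loss of identifiability. Under geometric mixing the first and last errors are independent up to $e^{-cp}$. Yet two sub-Gaussian densities at distance of order $(\sqrt{\log p}/p)^{\beta}$ can produce exactly the same observations, and this order is the largest possible.
\item Theorems \ref{thm:upper} and \ref{thm:lower} give the minimax risk for all $n$ and $p$. In the special case of independent errors, they describe the whole transition predicted in \cite{CGL24}.
\item Proposition \ref{prop:markov} shows that the logarithm disappears when the errors are functions of a Markov chain with a spectral gap.
\end{itemize}
Section \ref{sec:disc} lists what remains open, and Section \ref{sec:proofs} contains the proofs.

\section{Setting and identifiability Theorems}\label{sec:setting}

Throughout, $X$ is real valued and $n,p\geq3$. For $1\leq k<p$, the strong mixing coefficient of the noise is
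\[
\alpha(k)=\max_{j}\ \sup\big\{|\Pbb(U\cap V)-\Pbb(U)\Pbb(V)| : U\in\sigma(\eps^{(i)},i\leq j),\ V\in\sigma(\eps^{(i)},i\geq j+k)\big\}.
\]
Fix $E>0$, $\lambda>0$ and $\gamma\in(0,\infty]$. Let $\Qcal_p=\Qcal_p(\gamma,\lambda,E)$ be the set of noise distributions $\Qbb$ satisfying the next two assumptions.
\begin{itemize}
\item[\textbf{(H1)}] $\Ebb[\eps^{(j)}]=0$ and $\Ebb[(\eps^{(j)})^4]\leq E$ for all $j$.
\item[\textbf{(H2)}] $\alpha(k)\leq\exp(-\lambda k^\gamma)$ for all $1\leq k<p$.
\end{itemize}
By convention $k^\infty=\infty$ for all $k\geq1$, so that $\gamma=\infty$ means independence. The errors need not be stationary or have a density, and nothing is asked of their characteristic function. The centering fixes the location of $X$.

Write $\Phi_X(u)=\Fcal f(u)=\int e^{iux}f(x)dx$. For $\beta>0$, $R\geq1$ and $\rho\in[1,\infty)$, let $\Psi=\Psi(\rho,\beta,R)$ be the set of densities such that
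\[
\int|\Phi_X(u)|^2(1+u^2)^\beta du\leq R\qquad\text{and}\qquad \Ebb[e^{zX}]\leq R\exp(R|z|^\rho)\quad\text{for all }z\in\Rbb .
\]
The second condition is the tail assumption of \cite{CGL24}. It describes bounded signals for $\rho=1$ and sub-Gaussian ones for $\rho=2$. We write $\rho=\infty$ when it is dropped altogether.

The letters $c,C$ denote positive constants which may depend on the parameters of $\Qcal_p$ and $\Psi$, but never on $n$ or $p$. The symbol $\asymp$ means equality up to such constants.

The distribution $\Pbb_{f,\Qbb}$ of $(Y^{(1)},\dots,Y^{(p)})$ has characteristic function
\[
t\longmapsto\Phi_X(t_1+\dots+t_p)\,\Phi_\eps(t).
\]
We say that $\Qbb$ is \emph{blind above $K$} if $\Phi_\eps(t)=0$ whenever $|t_1+\dots+t_p|\geq K$. In that case $\Pbb_{f,\Qbb}$ depends on $\Phi_X$ only through its restriction to $[-K,K]$. Set
\[
K_p=\begin{cases}p^{(1+\gamma)/2}&\text{if }\gamma<1,\\ p/\sqrt{\log p}&\text{if }\gamma=1,\\ p&\text{if }\gamma>1.\end{cases}
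\]

\begin{theorem}\label{thm:range}
There are constants $c,C$ such that the following holds for every $p$.
\begin{itemize}
\item[(i)] There is a set $A\subset\{1,\dots,p\}$ such that, for all $\Qbb\in\Qcal_p$ and all $|u|\leq cK_p$,
\[
\Big|\Ebb\exp\Big(\frac{iu}{|A|}\sum_{j\in A}\eps^{(j)}\Big)\Big|\geq\exp(-1-Cu^2/p).
\]
\item[(ii)] Some $\Qbb\in\Qcal_p$ is blind above $CK_p$.
\end{itemize}
\end{theorem}

The two parts are proved in Sections \ref{pf:visible} and \ref{pf:blind}. For independent errors, (ii) follows from the familiar choice of a compactly supported characteristic function, used in \cite{Mei07} and \cite{CGL24}. The difficult case is $\gamma=1$.

When the signal has light tails, $\Phi_X$ can be extrapolated beyond $K_p$. If it is known up to an error $e^{-\ell}$, the range reached in this way will be
\[
H_\rho(\ell)=\bigg(\frac{\ell}{\log(e+\ell^{1/\rho}/K_p)}\bigg)^{1/\rho},\qquad H_\infty(\ell)=0 .
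\]

\begin{theorem}\label{thm:id}
Let $\gamma<\infty$ and $\rho\in[1,2]\cup\{\infty\}$. There is $R_0(\beta)$ such that, if $R\geq R_0(\beta)$,
\[
\sup\big\{\|f-f'\|_2 : f,f'\in\Psi,\ \Qbb,\Qbb'\in\Qcal_p,\ \Pbb_{f,\Qbb}=\Pbb_{f',\Qbb'}\big\}\asymp\big(K_p+H_\rho(p^\gamma)\big)^{-\beta}.
\]
\end{theorem}

The proof is in Section \ref{pf:id}. Under geometric mixing, the right-hand side has order $(\log\log p/p)^\beta$ for $\rho=1$, and $(\sqrt{\log p}/p)^\beta$ for the other values of $\rho$. For independent errors and $\rho<\infty$, the left-hand side is zero by Theorem 1 of \cite{CGL24}.

\section{Estimation procedure}\label{sec:est}

We shall use Davydov's covariance inequality \cite[Section 1.2.2]{Dou94}. If $U$ and $V$ are complex valued functions of $(\eps^{(i)})_{i\leq j}$ and $(\eps^{(i)})_{i\geq j+k}$ respectively, and if $a,b\in[1,\infty]$ satisfy $1/a+1/b<1$, then
\begin{equation}\label{eq:dav}
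|\Ebb[UV]-\Ebb[U]\Ebb[V]|\leq32\,\alpha(k)^{1-1/a-1/b}\|U\|_a\|V\|_b .
\end{equation}
With $a=b=4$ and $\sigma^2=\sqrt E\,(1+64\sum_{k\geq1}e^{-\lambda k^\gamma/2})$, this gives
\begin{equation}\label{eq:var}
\Ebb\Big[\Big(\sum_{j\in S}\eps^{(j)}\Big)^2\Big]\leq\sigma^2|S|\qquad\text{for every }S\subset\{1,\dots,p\}.
\end{equation}
Fourth moments are needed only here. For independent errors, bounded variances would do.

The first step is to select the measurements to be averaged. We borrow the Cantor-like blocks of Merlev\`ede, Peligrad and Rio \cite{MPR09}. They used them to bound a Laplace transform from above, and we use them to bound a characteristic function from below. Put
\[
q=\Big\lfloor\frac{p+2}{5}\Big\rfloor,\qquad g_j=\Big\lceil\Big(\frac{2^j+3}{\lambda}\Big)^{1/\gamma}\Big\rceil,
\]
and let $J\geq0$ be the largest integer with $\sum_{j=1}^J2^{J-j}g_j\leq q/4$. Let $A^{(0)}=\{1,\dots,\lceil 2^{-J}q/4\rceil\}$. For $1\leq j\leq J$, let $A^{(j)}$ be the union of $A^{(j-1)}$ and of its translate starting at $g_j+\max A^{(j-1)}$. Finally let $A=A^{(J)}$.

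Then $|A|\geq q/4$ and $\max A<q/2+1$, so that $A\subset\{1,\dots,q\}$. The sum defining $J$ has order $2^{J/\gamma}$, $J2^J$ or $2^J$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Hence
\begin{equation}\label{eq:J}
2^J\asymp K_p^2/p .
\end{equation}
This is the set of Theorem \ref{thm:range}(i). More precisely, we shall prove that the average of the errors over any translate of $A$ has a characteristic function of modulus at least
\begin{equation}\label{eq:b}
b(u)=\exp\big(-1-4\sigma^2u^2/|A|\big)\qquad\text{for }|u|\leq T_0:=\big(2^{J-1}|A|/\sigma^2\big)^{1/2}\asymp K_p .
\end{equation}

\begin{remark}
The plain average does not have this property: for $\gamma=1$, its characteristic function can vanish at a frequency of order $p^{3/4}$. Let $p=m^2$, split a standard Gaussian vector into $m$ consecutive blocks of length $m$, and let $W_1,\dots,W_m$ be the standardized block sums. With $\phi=e^{-a^2/2}\leq1/2$, multiply the Gaussian density by
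\[
1-2\delta\,\mathrm{Re}\prod_{k=1}^m(e^{iaW_k}-\phi),\qquad \delta=\frac{\phi^m}{(1-\phi^2)^m+(\phi^4-\phi^2)^m}.
\]
The perturbation is bounded by $(8\phi)^m$ and disappears when one block is integrated out. So $\alpha(k)=0$ for $k\geq2m$, and \textbf{(H2)} holds if the constant $a$ is large. By the choice of $\delta$, $\Ebb\exp(ia\sum_kW_k)=0$, and $\sum_kW_k$ is $p^{3/4}$ times the plain average.
\end{remark}

The second step estimates the noise. Let $Z_1,Z_2,Z_3$ be the averages of the $Y^{(j)}$ over $A$, $A+2q-1$ and $A+4q-2$. These three sets lie in $\{1,\dots,p\}$, at mutual distance at least $q$. Writing $\Ebb_n$ for the empirical mean over the $n$ units, define
\[
\widehat D(u)=\Ebb_n\big[e^{iu(Z_1-Z_2)}\big],\qquad \widehat N(u)=\Ebb_n\big[i(Z_1-Z_3)e^{iu(Z_1-Z_2)}\big].
\]
Let $\widehat r(u)=\widehat N(u)/\widehat D(u)$ if $|\widehat D(u)|\geq b(u)^2/2$, and $\widehat r(u)=0$ otherwise. This is a Kotlarski-type ratio, as in \cite{LV98} and \cite{EW12}. It involves only differences, from which $X$ cancels. Let $\widehat w(u)$ be the projection of $\exp(-\int_0^u\widehat r)$ on the complex disc of radius $1/b(u)$, and put
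\[
\widehat\Phi(u)=\widehat w(u)\,\Ebb_n\big[e^{iuZ_1}\big].
\]

For the last step, set
\[
L=\log\Big(e+\frac{n}{p^{\beta+1/2}}\Big),\qquad K_{n,p}=\min\Big\{n^{1/(2\beta+1)},\ \sqrt{pL},\ K_p\Big\},\qquad T=c_0K_{n,p},
\]
where $c_0\leq1$ is a small constant, so that $T\leq T_0$. If $\rho=\infty$, the estimator is
\[
\widehat f(x)=\frac1{2\pi}\int_{-T}^Te^{-iux}\widehat\Phi(u)\,du .
\]
If $\rho<\infty$, we take for $\widehat f$ an element of $\Psi$ which minimizes $\|\Fcal\widehat f-\widehat\Phi\|_{L_2([-T,T])}$ up to $1/n$. Choosing it in a countable dense subset makes it measurable.

\section{Rates of convergence}

We begin with the error on the characteristic function. Let $\alpha_q=\exp(-\lambda q^\gamma)$.

\begin{proposition}\label{prop:char}
For every distribution of $X$, every $\Qbb\in\Qcal_p$ and every $|u|\leq T_0$,
\[
\Ebb|\widehat\Phi(u)-\Phi_X(u)|^2\leq Ce^{Cu^2/p}\Big(\frac1n+\alpha_q|\Phi_X(u)|^2\Big).
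\]
\end{proposition}
See Section \ref{pf:char} for the proof.

\subsection{Upper bound}

Let $\ell_{n,p}=\min\{\log n,p^\gamma\}$.

\begin{theorem}\label{thm:upper}
Let $\rho\in[1,\infty]$. If $c_0$ is small enough, then for all $n$ and $p$,
\[
\sup_{f\in\Psi,\ \Qbb\in\Qcal_p}\Ebb\|\widehat f-f\|_2^2\leq C\big(K_{n,p}+H_\rho(\ell_{n,p})\big)^{-2\beta}.
\]
\end{theorem}

The proof is given in Section \ref{pf:upper}. Without a tail condition, the bound has order
\begin{equation}\label{eq:three}
n^{-2\beta/(2\beta+1)}+(pL)^{-\beta}+K_p^{-2\beta}.
\end{equation}
The first term is the cost of estimating $f$ from noiseless data. The second is already present for known independent Gaussian errors. Dependence affects only the third, which does not decrease with $n$.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $\rho\in[1,2]\cup\{\infty\}$ and $R\geq R_0(\beta)$. For all $n$ and $p$, every estimator $\widetilde f$ satisfies
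\[
\sup_{f\in\Psi,\ \Qbb\in\Qcal_p}\Ebb\|\widetilde f-f\|_2^2\geq c\big(K_{n,p}+H_\rho(\ell_{n,p})\big)^{-2\beta}.
\]
\end{theorem}

The proof is given in Section \ref{pf:lower}. For independent errors and a bounded signal, the minimax risk is therefore of order $K^{-2\beta}$, where
\[
K=\begin{cases}
\log n\,/\log(e+(\log n)/p)&\text{if }p\leq\log n,\\
\sqrt{pL}&\text{if }\log n\leq p\leq n^{2/(2\beta+1)},\\
n^{1/(2\beta+1)}&\text{if }p\geq n^{2/(2\beta+1)}.
\end{cases}
\]
This is the transition anticipated in the discussion of \cite{CGL24}. For fixed $p$ and independent errors we recover the rate of that paper, and Theorem \ref{thm:lower} shows that it is optimal for $1<\rho\leq2$ as well.

Now take geometrically mixing errors and arbitrary tails. The risk has the same order as under independence as long as $\log n\leq p/\log p$. From that point on it stays at $(\log p/p^2)^\beta$, however many units are added.

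\section{Markov noise}\label{sec:markov}

Many geometrically mixing sequences come from a Markov chain. For these, a spectral gap gives the rate of independent errors. The gap is expressed by the maximal correlation, which is the norm of the conditional expectation operator on centered square integrable functions.

\begin{proposition}\label{prop:markov}
Fix $\varrho\in(0,1)$. Consider the noises satisfying \textbf{(H1)} which can be written $\eps^{(j)}=h_j(S_j)$, where $(S_j)$ is a Markov chain, not necessarily homogeneous, and the maximal correlation of $S_j$ and $S_{j+1}$ is at most $\varrho$ for all $j$. If $R\geq R_0(\beta)$, the minimax risk over these noises and $f\in\Psi(\infty,\beta,R)$ has order
\[
n^{-2\beta/(2\beta+1)}+(pL)^{-\beta}+p^{-2\beta}.
\]
\end{proposition}

\begin{proof}
The class contains the independent noises, so the lower bound follows from Theorem \ref{thm:lower}.

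For the upper bound we use an elementary form of Nagaev's perturbation argument \cite{Nag57}. Let $F_0=1$ and $F_j=\Ebb[\exp(i\theta\sum_{k\leq j}\eps^{(k)})\mid S_{j+1}]$, so that $F_j=\Ebb[e^{i\theta\eps^{(j)}}F_{j-1}\mid S_{j+1}]$. Put $a_j=\Ebb F_j$, $d_j=\|F_j-a_j\|_2$ and $\eta=|\theta|E^{1/4}$. Then
\[
|a_j-a_{j-1}|\leq\eta^2|a_{j-1}|+\eta d_{j-1},\qquad d_j\leq\varrho\,(d_{j-1}+\eta|a_{j-1}|).
\]
Let $\kappa=1/(1-\varrho)$, so that $\varrho(\kappa+1)=\kappa-(1-\varrho)$. If $\kappa(\kappa+1)\eta^2\leq(1-\varrho)/2$, induction on $j$ gives
\[
|a_j|\geq\big(1-(\kappa+1)\eta^2\big)|a_{j-1}|\qquad\text{and}\qquad d_j\leq\kappa\eta|a_j| .
\]
Thus the average of $q$ consecutive errors has a characteristic function of modulus at least $\exp(-Cu^2/p)$ for $|u|\leq cp$. Moreover $\alpha(k)\leq\varrho^k$. The proofs of Proposition \ref{prop:char} and Theorem \ref{thm:upper} now apply with $A=\{1,\dots,q\}$, with this bound in place of $b$, and with $p$ in place of $K_p$.
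\end{proof}

\section{Discussion and perspectives}\label{sec:disc}

We have replaced independence by a mixing condition in the repeated measurements model, and found the order of both the identification error and the statistical error.

The construction for $\gamma=1$ has a consequence outside deconvolution. For centered, geometrically mixing variables bounded by $1$, the Bernstein inequality of \cite{MPR09} bounds the probability that the sum of $p$ terms is at least $p/2$ by $\exp(-cp/(\log p\,\log\log p))$. Remark \ref{rem:ld} gives such variables for which this probability is at least $\exp(-Cp/\log p)$. A logarithmic loss is thus unavoidable, even for deviations of order $p$.

Several questions are not settled here.
\begin{itemize}
\item The noise built for $\gamma=1$ is not stationary. Does the factor $\sqrt{\log p}$ remain under stationarity?
\item For a general mixing rate, the proof of Theorem \ref{thm:range}(i) gives a range of order $p$ as soon as $\sum_k1/\log(1/\alpha(k))<\infty$. Is this condition necessary?
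\item The estimator uses the parameters of $\Qcal_p$ and $\Psi$. Which of them can be selected from the data?
\item Is Theorem \ref{thm:upper} sharp for all $2<\rho<\infty$, and what becomes of the rates for multivariate signals?
\end{itemize}

\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|$ for the total variation norm, $\delta_x$ for the Dirac mass at $x$, $\one=(1,\dots,1)$, and $\varphi$ for the standard Gaussian density. We fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

\subsection{Proof of Theorem \ref{thm:range}(i)}\label{pf:visible}

By \eqref{eq:J}, it suffices to prove \eqref{eq:b}. Fix a translate of $A$. It is made of $2^{J-j}$ translates of $A^{(j)}$. Let $m_j$ be the minimum, over these translates $S$, of
\[
\Big|\Ebb\exp\Big(\frac{iu}{|A|}\sum_{k\in S}\eps^{(k)}\Big)\Big| .
\]
Put $v=\sigma^2u^2/(2|A|)$, which is at most $2^J/4$. The errors are centered, so \eqref{eq:var} gives $m_j\geq1-v2^{j-J}$. Let $j_0$ be the largest $j\in\{0,\dots,J\}$ with $v2^{j-J}\leq1/4$. Then
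\[
m_{j_0}\geq3/4\geq2e^{-1},\qquad 2^{J-j_0}\leq\max(1,8v).
\]
By \eqref{eq:dav} and the choice of $g_j$,
\[
m_j\geq m_{j-1}^2-32\alpha(g_j)\geq m_{j-1}^2-2\exp(-2^j).
\]
Induction on $i$ yields $m_{j_0+i}\geq2\exp(-2^i)$. Hence $m_J\geq\exp(-1-8v)=b(u)$. \qed

\subsection{Proof of Theorem \ref{thm:range}(ii)}\label{pf:blind}

Multiplying the noise by a constant does not change its mixing coefficients. It is therefore enough to build a symmetric noise with bounded fourth moments which satisfies \textbf{(H2)} and is blind above $CK_p$.

For a probability $P$ on a product space, let $d_P(k)$ be the maximum over $j$ of the total variation norm of the difference between the joint law of the coordinates of index $\leq j$ and $\geq j+k$, and the product of the laws of these two groups. Then
\begin{equation}\label{eq:d}
\alpha(k)\leq d_P(k),\qquad d_{P'}(k)\leq d_P(k)+3\|P-P'\|,\qquad d_{P\otimes P'}(k)\leq\max\{d_P(k),d_{P'}(k)\}.
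\end{equation}

\paragraph{The case $\gamma>1$.} Take independent errors with density proportional to $(\sin x/x)^6$. Their characteristic function vanishes outside $(-6,6)$, so the noise is blind above $6p$.

\paragraph{The case $\gamma<1$.} For $v\geq1$, define $\psi$ by $\Fcal\psi=\chi(\cdot/v)\,\Fcal\sqrt\varphi$, and let $W$ have density $\psi^2/\|\psi\|_2^2$. Since $\Fcal\sqrt\varphi(s)$ is proportional to $e^{-s^2}$, this density is within $Ce^{-v^2}$ of $\varphi$ in $L_1$. It is even, its fourth moment is bounded uniformly in $v$ by Plancherel's formula, and its Fourier transform vanishes outside $(-4v,4v)$.

Let $G$ be a standard Gaussian vector of $\Rbb^p$, independent of $W$, with coordinate mean $\bar G$. Set $\eps=G-\bar G\one+p^{-1/2}W\one$. This noise is blind above $4v\sqrt p$, and its law is within $Ce^{-v^2}$ of that of $G$. By \eqref{eq:d}, \textbf{(H2)} holds if $v^2$ is a large constant times $p^\gamma$.

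\paragraph{The case $\gamma=1$.} Removing the frequencies above $CK_p$ in the same way would change the Gaussian law by about $\exp(-Cp/\log p)$, far more than \textbf{(H2)} allows at long range. The change must cancel exactly when a long stretch of coordinates is integrated out, and the result must still be a positive measure. We proceed in three steps.

\medskip\noindent\emph{Step 1: a mixing law which is cheap to translate.} Let $\omega(w)=\sqrt{|w|}$, a subadditive function.

\begin{lemma}\label{lem:shift}
Let $B=\max(32,128\lambda)$ and $c_k=B2^k/k$. For every $k\geq32$ there is a symmetric probability $\Pi_k$ on $\Zbb^{2^k}$ with the following properties.
\begin{itemize}
\item[(a)] Each coordinate has law proportional to $\exp(-B\omega(w)/32)$.
\item[(b)] $\Pi_k*\delta_{w\one}\leq2e^{c_k\omega(w)}\,\Pi_k$ for all $w\in\Zbb$.
\item[(c)] $d_{\Pi_k}(l)\leq\frac12e^{-\lambda l}$ for all $l\geq1$.
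\end{itemize}
\end{lemma}

\begin{proof}
For a set $S$ of coordinates, let $\tau_S^w$ be the Dirac mass at the vector equal to $w$ on $S$ and to $0$ elsewhere. We build $\Pi_k$ by induction, so that for every dyadic interval $I$ of length $2^j$ with $1\leq j\leq k$,
\begin{equation}\label{eq:quasi}
\Pi_k*\tau_I^w\leq\Gamma_ke^{c_j\omega(w)}\Pi_k,\qquad\text{where }\Gamma_k=\prod_{32<i\leq k}\frac{1+2^{-i}}{1-2^{-i}}\leq2 .
\end{equation}
For $k=32$, take independent coordinates with the law in (a). Then \eqref{eq:quasi} follows from the subadditivity of $\omega$.

Let $k>32$ and $\Pi^0=\Pi_{k-1}\otimes\Pi_{k-1}$. Choose the integer $s\geq1$ with $k/32<2^s\leq k/16$, and cut the coordinates into $2^s$ dyadic intervals of length $2^{k-s}$, called cells. Define
\[
\Lambda=\sum_{w\neq0}e^{-c_k\omega(w)}\prod_{\text{cells }I}(\tau_I^w-\delta_0),\qquad \Pi_k=\Pi^0*(\delta_0+\Lambda),
\]
where the product is a convolution product. The measure $\Pi_k$ is symmetric and has total mass one. A marginal of $\Lambda$ which omits a whole cell is zero, so the corresponding marginals of $\Pi_k$ and $\Pi^0$ coincide. This gives (a).

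To prove positivity, expand the product into terms $\pm\tau_S^w$, where $S$ is a union of cells. Suppose that $S$ misses $h\geq1$ cells. Decompose $S$ into maximal dyadic intervals, and let $n_i$ be the number of those of length $2^{k-i}$, for $1\leq i\leq s$. The dyadic sibling of each of them contains a missing cell, so $n_i\leq h$. Also $\sum_in_i2^{-i}=1-h2^{-s}$. Using $1/(k-i)\leq(1+2i/k)/k$ and $\sum_{i\geq1}i2^{-i}=2$, we get
\[
\sum_{i=1}^sn_ic_{k-i}\leq c_k\Big(1-h2^{-s}+\frac{4h}k\Big)\leq c_k\Big(1-\frac{12}k\Big).
\]
There are at most $k$ intervals in the decomposition. The induction hypothesis, applied to each of them, gives
\[
\Pi^0*\tau_S^w\leq2^k\exp\big(c_k(1-12/k)\omega(w)\big)\Pi^0 .
\]
The terms in which no cell is missing, together with $\Pi^0$, add up to
\[
\Pi^+=\Pi^0*\sum_{w\in\Zbb}e^{-c_k\omega(w)}\delta_{w\one}\geq\Pi^0 .
\]
There are at most $2^k$ sets $S$, so
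\[
|\Pi_k-\Pi^+|\leq4^k\sum_{w\neq0}e^{-12c_k\omega(w)/k}\,\Pi^0\leq2^{-k}\,\Pi^+ .
\]
Hence $\Pi_k$ is a probability. The measure $\Pi^+$ satisfies \eqref{eq:quasi} with constant $\Gamma_{k-1}$: for $j<k$ this is inherited from $\Pi^0$, and for $j=k$ it follows from subadditivity. The last display then gives \eqref{eq:quasi} for $\Pi_k$, and in particular (b).

We turn to (c). If $l\geq2^{k-s+1}$, any $l-1$ consecutive coordinates contain a cell, so that $d_{\Pi_k}(l)=d_{\Pi^0}(l)\leq d_{\Pi_{k-1}}(l)$. Otherwise $l\leq64\cdot2^k/k$, hence $\lambda l\leq c_k/2$. In that case \eqref{eq:d} gives
\[
d_{\Pi_k}(l)-d_{\Pi_{k-1}}(l)\leq3\|\Lambda\|\leq3\cdot2^k\sum_{w\neq0}e^{-c_k\omega(w)}\leq2^{-k}e^{-c_k/2}\leq2^{-k}e^{-\lambda l}.
\]
Since $d_{\Pi_{32}}=0$, summing over $k$ proves (c).
\end{proof}

\begin{remark}\label{rem:ld}
Let $V\sim\Pi_k$ and $p=2^k$. Choose a constant integer $w$ with $\Pbb(V_1\leq-w)\leq1/16$. By Markov's inequality, with probability at least $3/4$, three quarters of the coordinates of $V+w\one$ are positive. By (b), $\Pbb(\sum_j\mathrm{sign}(V_j)\geq p/2)\geq\exp(-Cp/\log p)$.
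\end{remark}

\noindent\emph{Step 2: frequency decomposition of one block.} Choose $g=2^k$ with $p\leq g^2\leq Cp$, and with $k$ larger than a constant depending only on $\lambda$. We shall build a noise on $g$ blocks of $g$ coordinates. Keeping its first $p$ coordinates preserves both \textbf{(H2)} and blindness.

Let $M=\lceil g/k\rceil$. Let $\nu$ be the law of $G+\sqrt{M/g}\,V$, where $G$ is standard Gaussian in $\Rbb^g$ and $V\sim\Pi_k$ is independent of $G$. This law is symmetric, has bounded fourth moments, and satisfies $d_\nu(l)\leq\frac12e^{-\lambda l}$. Put $\mu=6\lambda+6$.

\begin{lemma}\label{lem:pieces}
There are a constant $a$ and symmetric signed measures $(\nu_x)_{x\in\Nbb}$ with sum $\nu$ such that:
\begin{itemize}
\item[(a)] $\Fcal\nu_x(t)=0$ if $|t_1+\dots+t_g|\geq a(x+1)\sqrt{Mg}$;
\item[(b)] $\nu_0$ has total mass one and, for $x\geq1$, $\nu_x$ has total mass zero and $|\nu_x|\leq e^{-\mu Mx^2}\nu$.
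\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta$ be the infinite convolution of the uniform laws on $[-b_i,b_i]$, where $b_i$ is proportional to $i^{-3/2}$ and $\sum_i b_i=1/4$. This is Ingham's construction \cite{Ing34}; counting the indices with $b_i|y|\geq e$ shows that $|\Fcal\zeta(y)|\leq Ce^{-\sqrt{|y|}}$. The law $\zeta_M$ of the mean of $M$ independent draws from $\zeta$ is supported in $[-1/4,1/4]$, and $|\Fcal\zeta_M(y)|\leq C^Me^{-\sqrt{M|y|}}$.

Let $\chi_x$ be the convolution of $\zeta_M$ with the indicator of $\{s:x-\frac12\leq|s|<x+\frac12\}$. The $\chi_x$ are even and form a partition of unity, and $\chi_x$ is supported in $\{x/4\leq|s|\leq x+3/4\}$. With $v=a\sqrt M$, define $\varphi_x$ by $\Fcal\varphi_x=\chi_x(\cdot/v)\,\Fcal\varphi$.

The variable $y=\sqrt g\,\bar G$ has density $\varphi$ and is independent of $G-\bar G\one$ and $V$. Thus $\nu$ is the law of
\[
g^{-1/2}y\one+(G-\bar G\one)+\sqrt{M/g}\,V .
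\]
Define $\nu_x$ by replacing the density of $y$ with $\varphi_x$. Property (a) and the values of the total masses follow.

Let $x\geq1$. We bound $\varphi_x$ in two ways. First, Fourier inversion gives
\[
|\varphi_x|\leq\exp(-a^2Mx^2/32).
\]
Second, $\varphi_x$ is the convolution of $\varphi$ with a kernel bounded by $vC^M\exp(-\sqrt a\,M\omega(y/\sqrt M))$. Take $\sqrt a\geq4B$. Since $\omega(z)\leq(1+|z|)/2$,
\[
\int\exp\big(4BM\omega(y/\sqrt M)\big)\varphi(y)dy\leq2\exp(2BM+2B^2M).
\]
Subadditivity then gives
\[
|\varphi_x(y)|\leq v\exp\big(C'M-4BM\omega(y/\sqrt M)\big),
\]
where $C'$ does not depend on $a$.

Take the geometric mean of the two bounds. If $w$ is the integer nearest to $y/\sqrt M$, then $\omega(y/\sqrt M)\geq\omega(w)-1$ and $\varphi(y-w\sqrt M)\geq e^{-M/8}/\sqrt{2\pi}$. So, if the constant $a$ is large enough,
\[
|\varphi_x(y)|\leq\frac14e^{-\mu Mx^2}\sum_{w\in\Zbb}e^{-2BM\omega(w)}\varphi(y-w\sqrt M).
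\]
Adding $w\sqrt M$ to $y$ has the same effect as adding $w\one$ to $V$. By Lemma \ref{lem:shift}(b) and $c_k\leq BM$,
\[
|\nu_x|\leq\frac12e^{-\mu Mx^2}\sum_{w\in\Zbb}e^{-BM\omega(w)}\,\nu\leq e^{-\mu Mx^2}\nu.\qedhere
\]
\end{proof}

\noindent\emph{Step 3: removing terms from the product measure.} We expand $\nu^{\otimes g}$ and keep a family of terms which is closed under decreasing the indices. The idea is that of Shearer's extremal measure for the Lov\'asz local lemma \cite{She85}.

For $\mathbf x\in\Nbb^g$ and an interval $I\subset\{1,\dots,g\}$ of blocks, let $\Ecal_I(\mathbf x)=k^{-1}\sum_{i\in I}x_i^2$. We write $\Ecal(\mathbf x)$ when $I$ contains all the blocks. Let $\Lcal(z)=z\max(\log z,0)$. This function is nondecreasing and, since the binary entropy is at most $\log2$,
\begin{equation}\label{eq:ent}
\Lcal(z+z')\leq\Lcal(z)+\Lcal(z')+z+z' .
\end{equation}
Call $\mathbf x$ \emph{admissible} if $\Lcal(\Ecal_I(\mathbf x))\leq|I|$ for every interval $I$. Define
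\[
\Qbb=\sum_{\mathbf x\text{ admissible}}\nu_{x_1}\otimes\dots\otimes\nu_{x_g}.
\]

\emph{$\Qbb$ is a probability.} It is symmetric, and has mass one because $\mathbf x=0$ is admissible. Let $\eta=\sum_{x\geq1}e^{-\mu Mx^2}$. By Lemma \ref{lem:pieces}, $(1-\eta)\nu\leq\nu_0\leq(1+\eta)\nu$. As $g\eta\to0$ when $k\to\infty$,
\[
|\Qbb-\nu^{\otimes g}|\leq\big((1+2\eta)^g-(1+\eta)^g\big)\nu^{\otimes g}\leq\tfrac12\nu^{\otimes g}.
\]
So $\Qbb$ is positive and has bounded fourth moments.

\emph{$\Qbb$ is blind above $CK_p$.} If $\mathbf x$ is admissible, then $\Lcal(\Ecal(\mathbf x))\leq g=2^k$, hence $\Ecal(\mathbf x)\leq Cg/k$ and $\sum_ix_i\leq\sum_ix_i^2\leq Cg$. By Lemma \ref{lem:pieces}(a), the Fourier transform of every term of $\Qbb$ vanishes when $|\sum_jt_j|\geq Cg\sqrt{Mg}$. This threshold has order $g^2/\sqrt k\asymp p/\sqrt{\log p}$.

\emph{$\Qbb$ satisfies \textbf{(H2)}.} We have $M\sum_ix_i^2\geq g\,\Ecal(\mathbf x)$ and $\|\nu_0\|=1$. Therefore, for every $z>0$,
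\begin{equation}\label{eq:tail}
\sum_{\mathbf x:\,\Ecal(\mathbf x)>z}\ \prod_{i=1}^g\|\nu_{x_i}\|\leq e^{-\mu gz/2}\Big(1+\sum_{x\geq1}e^{-\mu Mx^2/2}\Big)^g\leq2e^{-\mu gz/2}.
\end{equation}
Every $\mathbf x$ with $\Ecal(\mathbf x)\leq1$ is admissible, so $\|\Qbb-\nu^{\otimes g}\|\leq2e^{-\mu g/2}$. For $l\leq2g$, \eqref{eq:d} gives
\[
d_\Qbb(l)\leq\tfrac12e^{-\lambda l}+6e^{-\mu g/2}\leq e^{-\lambda l}.
\]

Now let $l>2g$. A gap of $l-1$ coordinates contains $h\geq1$ whole blocks, and $l\leq(h+2)g\leq3hg$. Integrating out a block kills all terms whose index on that block is not zero. So the joint law of the blocks to the left and to the right of these $h$ blocks is the sum of the terms indexed by $(\mathbf x',\mathbf x'')$ for which $(\mathbf x',0,\mathbf x'')$ is admissible. Likewise, the product of the two marginals is the sum of the terms for which both $(\mathbf x',0,0)$ and $(0,0,\mathbf x'')$ are admissible.

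The first condition implies the second. The converse holds when $\Ecal(\mathbf x',0,\mathbf x'')\leq h$. Indeed, only an interval $I$ meeting both sides needs to be checked. If $I'$ and $I''$ are its left and right parts, \eqref{eq:ent} gives
\[
\Lcal(\Ecal_I)\leq|I'|+|I''|+h=|I| .
\]
The two measures thus differ only by terms with $\Ecal>h$. By \eqref{eq:tail}, their distance is at most $2e^{-\mu gh/2}\leq2e^{-\mu l/6}\leq e^{-\lambda l}$. This completes the proof of Theorem \ref{thm:range}. \qed

\subsection{Proof of Proposition \ref{prop:char}}\label{pf:char}

Write $Z_k=X+e_k$, and let $\phi_k$ be the characteristic function of $e_k$. By \eqref{eq:var} and \eqref{eq:b}, $\Ebb e_k^2\leq C/p$, and $|\phi_k|\geq b$ on $[-T_0,T_0]$. Put
\[
D=\phi_1\overline{\phi_2},\qquad N=\phi_1'\overline{\phi_2},\qquad r=N/D=\phi_1'/\phi_1 .
\]
Then $|D|\geq b^2$ and $|r|\leq C/(b\sqrt p)$.

Apply \eqref{eq:dav} to the pairs $(e^{iue_1},e^{-iue_2})$, $(e_1e^{iue_1},e^{-iue_2})$ and $(e^{iu(e_1-e_2)},e_3)$. Since $\Ebb e_3=0$, this gives $|\Ebb\widehat D-D|\leq C\alpha_q$ and $|\Ebb\widehat N-N|\leq C\sqrt{\alpha_q/p}$. With $\eta=1/n+\alpha_q$, it follows that
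\[
\Ebb|\widehat D-D|^2\leq C\eta,\qquad \Ebb|\widehat N-N|^2\leq C\eta/p .
\]
Whether or not $|\widehat D|\geq b^2/2$,
\[
|\widehat r-r|\leq2b^{-2}\big(|\widehat N-N|+|r|\,|\widehat D-D|\big).
\]
As $b$ decreases with $|u|$, the integral $I(u)=\int_0^u(\widehat r-r)$ satisfies $\Ebb|I(u)|^2\leq C(u^2/p)\,b(u)^{-6}\eta$.

Next, $\exp(-\int_0^u\widehat r)=e^{-I(u)}/\phi_1(u)$, and $1/\phi_1(u)$ lies in the disc on which we project. Hence
\[
|\widehat w-1/\phi_1|\leq b^{-1}\min\{2,|e^{-I}-1|\}\leq2|I|/b .
\]
The proposition follows from $|\widehat w|\leq1/b$ and the identity
\[
\widehat\Phi-\Phi_X=\widehat w\,\big(\Ebb_n[e^{iuZ_1}]-\Phi_X\phi_1\big)+\Phi_X\phi_1\,(\widehat w-1/\phi_1). 
\]
\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Let $F=\Fcal\widehat f-\Phi_X$ and $\delta=\|F\|_{L_2([-T,T])}$. For every $U\geq T$, Plancherel's formula gives
\begin{equation}\label{eq:planch}
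2\pi\|\widehat f-f\|_2^2\leq\int_{-U}^U|F|^2+4RU^{-2\beta}.
\end{equation}
For both versions of the estimator, $\delta\leq2\|\widehat\Phi-\Phi_X\|_{L_2([-T,T])}+1/n$. Moreover $T^2/p\leq c_0^2\min(L,p^\gamma)$ and $q\geq p/7$. If $c_0$ is small enough, Proposition \ref{prop:char} therefore yields
\begin{equation}\label{eq:delta}
\Ebb\delta^2\leq C\big(e^{L/2}\,T/n+\sqrt{\alpha_q}\big).
\end{equation}

The second term is at most $Cp^{-2\beta}\leq CT^{-2\beta}$. For the first, let $x=np^{-\beta-1/2}$. If $x\leq1$, then $L\leq2$ and $T^{2\beta+1}\leq n$. If $x>1$, then
\[
e^{L/2}T^{2\beta+1}/n\leq\sqrt{e+x}\;L^{\beta+1/2}/x\leq C .
\]
In both cases $\Ebb\delta^2\leq CT^{-2\beta}$, and \eqref{eq:planch} with $U=T$ bounds the risk by $CK_{n,p}^{-2\beta}$.

Write $\ell=\ell_{n,p}$ and $H=H_\rho(\ell)$. It remains to treat the case where $\rho<\infty$ and $H\geq C_1K_{n,p}$, for a constant $C_1$ as large as we wish.

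If $p\leq n^{1/(2\beta+1)}$, then $L\geq\frac12\log n$; otherwise $\sqrt p\geq c\log n$. Hence $K_{n,p}\geq c\min(\log n,K_p)$ in all cases. Since $H\leq\ell\leq\log n$, a large $C_1$ forces $K_p\leq\log n$ and $T\asymp K_p$. Now \eqref{eq:delta} gives $\Ebb\delta^2\leq Ce^{-c_2\ell}$ for some $c_2>0$.

We extrapolate by polynomials, as in \cite{Mei07} and \cite{CGL24}. Let $U=c_1H$ with $c_1\leq1$ to be chosen, and take $C_1$ so large that $U\geq\max(T,1)$. The function $F$ is entire and $|F(z)|\leq2R\exp(R|z|^\rho)$. Let $P$ be its Taylor polynomial at $0$ of degree $m=\lceil R(8U)^\rho\rceil$. Cauchy's estimates on the circle of radius $8U$ give
\[
|F(z)-P(z)|\leq4R\,\big(e|z|/(8U)\big)^m\qquad\text{for }|z|\leq U .
\]
The Legendre polynomial of degree $j$ is bounded by $\max(1,2|x|)^j$ on the real line. Expanding $P$ in Legendre polynomials on $[-T,T]$, we obtain
\[
\sup_{[-U,U]}|P|\leq(m+1)(2U/T)^m(2T)^{-1/2}\|P\|_{L_2([-T,T])}.
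\]
Together, these bounds give
\[
\sup_{[-U,U]}|F|\leq Cm\big((2U/T)^m\delta+(e/4)^m\big).
\]
We have $\log(2U/T)\leq C\log(e+\ell^{1/\rho}/K_p)$, so $m\log(2U/T)\leq Cc_1^\rho\ell$, with $C$ independent of $c_1$. Choose $c_1$ so that this is at most $c_2\ell/4$. Since $U\leq m\leq C\ell$,
\[
\Ebb\int_{-U}^U|F|^2\leq Cm^3\big(e^{-c_2\ell/2}+(e/4)^{2m}\big)\leq CU^{-2\beta}.
\]
By \eqref{eq:planch}, the risk is at most $CH^{-2\beta}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We use Assouad's lemma and Le Cam's two-point method \cite[Chapter 2]{Tsy09}. Write $\ell=\ell_{n,p}$ and $H=H_\rho(\ell)$. We shall show that the minimax risk is at least $cK^{-2\beta}$ for each of the three values
\begin{equation}\label{eq:values}
K=n^{1/(2\beta+1)},\qquad K=\sqrt{pL}+L,\qquad K=K_p+H .
\end{equation}
This proves the theorem, because $K_{n,p}=\sqrt{pL}$ implies $L\leq p$ and hence $L\leq\sqrt{pL}$.

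\paragraph{An oscillating perturbation.} For an integer $r\geq1$ and $u\geq1$, let $S_{r,u}$ be the law of a sum of $2r$ independent symmetric variables with values $\pm\pi/(2u)$. It is carried by $(\pi/u)\Zbb$. Let $\Delta_{r,u}(dx)=\cos(ux)S_{r,u}(dx)$. Then
\[
\Fcal S_{r,u}(s)=\cos^{2r}\Big(\frac{\pi s}{2u}\Big),\qquad \Fcal\Delta_{r,u}(s)=\sin^{2r}\Big(\frac{\pi s}{2u}\Big).
\]
For every density $g$,
\begin{equation}\label{eq:osc}
(g*S_{r,u})\sin(u\,\cdot)=\Delta_{r,u}*\big(g\sin(u\,\cdot)\big).
\end{equation}
In particular this function has integral zero.

Suppose that $g$ is fixed, with compact support and $g'\in L_2$, and that $r\leq u^2$. Then $g_1=g*S_{r,u}$ is a density with bounded variance, so $\|g_1\|_2\geq c$. Integration by parts gives $|\int g_1^2\cos(2u\,\cdot)|\leq C/u$. Hence the function \eqref{eq:osc} has $L_2$ norm at least $c$ once $u$ exceeds a constant.

\paragraph{The first two values in \eqref{eq:values}.} Take independent centered Gaussian errors with fourth moment $E$. The mean of the $p$ measurements is sufficient. Its density is $f*\varphi_p$, where $\varphi_p$ is a Gaussian density with variance of order $1/p$.

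Let $g$ be a smooth density supported in $[1/4,3/4]$. Let $v=C_2r$, with $C_2\geq4\pi$ a large constant, and $h=(g*S_{r,v})\sin(v\,\cdot)$. Then $h$ is supported in $[0,1]$, $\|h\|_2\geq c$, and $\|h^{(j)}\|_\infty\leq C_jv^j$ for all $j$. Let $f_0$ be a smooth, compactly supported density which is positive on $[0,1]$. For an integer $m\geq1$, put $u=mv$, $\tau=c_3u^{-\beta}$ and
\[
f_\theta(x)=f_0(x)+\tau\sum_{k=0}^{m-1}\theta_kh(mx-k),\qquad\theta\in\{0,1\}^m .
\]
By interpolation between integer orders, the perturbation has Sobolev norm at most $Cc_3$. So if $c_3$ is small and $R_0(\beta)$ is large, all the $f_\theta$ belong to $\Psi$, and they are bounded below on $[0,1]$.

Let $\theta$ and $\theta'$ differ in one coordinate. Then $|f_\theta-f_{\theta'}|\leq C\tau f_\theta$, and this inequality survives convolution with $\varphi_p$. Using \eqref{eq:osc}, the chi-square divergence between the two laws of one observation is at most
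\[
C\tau^2\|h(m\,\cdot)*\varphi_p\|_1\leq\frac{C\tau^2}m\|\Delta_{r,u}*\varphi_p\|_1\leq\frac{C\tau^2}m\min\Big\{1,\Big(\frac{C_3\sqrt{rp}}u\Big)^{2r}\Big\}.
\]
For the last inequality, $\Delta_{r,u}$ is a finite difference of order $2r$, so $\|\Delta_{r,u}*\varphi_p\|_1\leq(\pi/(2u))^{2r}\|\varphi_p^{(2r)}\|_1$, and $\|\varphi^{(j)}\|_1\leq\sqrt{j!}$. If the divergence is at most $1/n$, Assouad's lemma bounds the risk from below by $c\tau^2\asymp u^{-2\beta}$.

The choice $r=1$, $m=\lceil n^{1/(2\beta+1)}\rceil$ gives the first value. For the second, take $r=\lceil L\rceil$ and the smallest $m$ for which $u\geq eC_3\sqrt{rp}$. Then $u\leq C(\sqrt{pL}+L)$, and $n$ times the divergence is at most
\[
Cc_3^2\,nu^{-2\beta-1}\,v\,e^{-2r}\leq Cc_3^2\,np^{-\beta-1/2}\,re^{-2r}\leq Cc_3^2\leq1 .
\]

\paragraph{The third value.} By Theorem \ref{thm:range}(ii), some $\Qbb_0\in\Qcal_p(\gamma,\lambda+1,E/16)$ is blind above $K'=CK_p\geq1$.

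If $\rho=\infty$, let $f_0$ be the density with Fourier transform $(1-|s|)_+$. Put $u=K'+2$ and $f_1=f_0\,(1+u^{-\beta}\sin(u\,\cdot))$. Both densities are in $\Psi$, and $\|f_1-f_0\|_2\geq cu^{-\beta}$. Their Fourier transforms agree on $[-K',K']$, so $\Pbb_{f_0,\Qbb_0}=\Pbb_{f_1,\Qbb_0}$. This settles the case $\rho=\infty$.

Now let $1\leq\rho\leq2$ and $k=\lceil\beta\rceil+1$. Let $g$ be the $k$-fold convolution of the density proportional to $e^x$ on $[0,1]$. Then
\[
(1+|s|)^{-k}\leq|\Fcal g(s)|\leq C(1+|s|)^{-k}.
\]
With a large constant $C_4$, set
\[
u=C_4(K'+H),\qquad r=\lfloor u^\rho\rfloor,\qquad f_0=g*S_{r,u},\qquad f_1=f_0\,\big(1+u^{-\beta}\sin(u\,\cdot)\big).
\]
Since $\cosh x\leq\exp(|x|^\rho)$, the Laplace transform of $S_{r,u}$ is at most $\exp(5|z|^\rho)$. The Sobolev norms of $f_0$ and $f_1$ are bounded in terms of $\beta$ only. So $f_0,f_1\in\Psi$, and $\|f_1-f_0\|_2\geq cu^{-\beta}$.

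Define a real function $\xi$ by
\[
\Fcal\xi(s)=u^{-\beta}\,\chi(s/K')\,\tan^{2r}\Big(\frac{\pi s}{2u}\Big)\,\frac{\Fcal[g\sin(u\,\cdot)](s)}{\Fcal g(s)} .
\]
Then $\int\xi=\int x\xi(x)dx=0$, and by \eqref{eq:osc},
\begin{equation}\label{eq:ratio}
\Fcal f_1=(1+\Fcal\xi)\,\Fcal f_0\qquad\text{on }[-K',K'].
\end{equation}
On $[-2K',2K']$, the derivatives of order at most six of the tangent factor are bounded by $C(10K'/u)^{2r}$, by Cauchy's estimates on $\{|s|\leq3K'\}$. Those of the last factor are bounded by $CK'^{\,7k}$. If $\kappa$ is the probability density proportional to $(1+|x|)^{-6}$, it follows that
\[
|\xi|\leq CK'^{\,7k+1}(10K'/u)^{2r}\,\kappa .
\]
Let $y=\ell^{1/\rho}/K_p$. For large $C_4$,
\[
\frac u{10K'}\geq cC_4\Big(1+\frac y{\log(e+y)}\Big)\geq\sqrt{e+y}.
\]
Also $r\geq\frac12C_4\max\{K',\ \ell/\log(e+y)\}$. Therefore $r\log(u/(10K'))\geq\frac14C_4\max(K',\ell)$. Given any constant $C_5$, we can thus choose $C_4$ so that
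\[
|\xi|\leq\eta^2\kappa,\qquad\text{where }\eta=e^{-C_5\ell}.
\]

Suppose first that $\ell=\log n$. By \eqref{eq:ratio} and blindness, $\|\Pbb_{f_1,\Qbb_0}-\Pbb_{f_0,\Qbb_0}\|\leq\|\xi\|_1\leq1/n$. Le Cam's method bounds the risk from below by $cu^{-2\beta}$.

Suppose next that $\ell=p^\gamma$. We make the two laws equal by adding a rare common shock to the errors. Let
\[
\pi=(1-\eta)\delta_0+\eta\kappa,\qquad\pi'=\pi+\pi*\xi .
\]
Since $\kappa*\kappa\leq C\kappa$, we have $|\pi*\xi|\leq C\eta^2\kappa\leq\eta\kappa$. So $\pi$ and $\pi'$ are centered probabilities, each with an atom of mass $1-\eta$ at zero and a fourth moment at most $C\eta$.

Let $\Qbb$ and $\Qbb'$ be the laws of $\eps+W\one$, where $\eps\sim\Qbb_0$ and $W$ is independent of $\eps$, with law $\pi$ and $\pi'$ respectively. If $C_5$ is large, their fourth moments are at most $8(E/16+C\eta)\leq E$. Their mixing coefficients at lag $j<p$ are at most
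\[
e^{-(\lambda+1)j^\gamma}+6\eta\leq e^{-\lambda j^\gamma}.
\]
Thus $\Qbb,\Qbb'\in\Qcal_p$. By \eqref{eq:ratio}, $\Fcal f_1\,\Fcal\pi=\Fcal f_0\,\Fcal\pi'$ on $[-K',K']$. Since $\Qbb_0$ is blind above $K'$,
\begin{equation}\label{eq:same}
\Pbb_{f_1,\Qbb}=\Pbb_{f_0,\Qbb'}.
\end{equation}
The risk is therefore at least $\|f_1-f_0\|_2^2/4\geq cu^{-2\beta}$, and $u\asymp K_p+H$. \qed

\subsection{Proof of Theorem \ref{thm:id}}\label{pf:id}

Fix $p$ and take $n$ so large that $K_{n,p}=K_p$ and $\ell_{n,p}=p^\gamma$. If $\Pbb_{f,\Qbb}=\Pbb_{f',\Qbb'}$, the estimator has the same law in both models. Theorem \ref{thm:upper} then gives
\[
\|f-f'\|_2^2\leq2\Ebb\|\widehat f-f\|_2^2+2\Ebb\|\widehat f-f'\|_2^2\leq C\big(K_p+H_\rho(p^\gamma)\big)^{-2\beta}.
\]
The reverse inequality is given by the pairs built for the third value in Section \ref{pf:lower}: the pair with common noise $\Qbb_0$ when $\rho=\infty$, and the pair \eqref{eq:same} when $1\leq\rho\leq2$. \qed

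\end{document}
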